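# The Sample Complexity of Training Non-Convex Quantum Neural Networks Without Cloning

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum neural network (QNN) trained on quantum data cannot copy its samples, and a measured sample cannot be used again. Known guarantees for such one-shot training either assume a convex loss or need order $\delta^{-4}$ samples to bring the gradient down to $\delta$. We show that the optimal exponent for general non-convex QNNs is three. For a network with $c$ trainable parameters, we prove that: (i) $O(c\,\delta^{-3}\log(c/\delta))$ samples suffice, each consumed by one ordinary forward pass; (ii) every trainer that measures its samples one at a time needs $\delta^{-3}$ samples, and at high precision $c^{1-o(1)}\delta^{-3}$ samples, up to logarithmic factors; and (iii) joint measurements lower the exponent to two. The lower bound is unconditional and involves no oracle. It holds for trainers that know the whole circuit, choose arbitrary adaptive measurements, and have unlimited computing power.

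## 1 Introduction

QNNs are parametrized circuits that are tuned to predict labels of quantum states. Heidari, Grama, and Szpankowski (2022) pointed out that a physically realizable training procedure must work with a single copy of each sample. They gave such a procedure, randomized quantum stochastic gradient descent (QSGD), and bounded its convergence rate for convex losses. As they note, the loss of a QNN is generally not convex. This leaves open how many samples it takes to train an actual QNN to a stationary point.

The question is difficult for three reasons: (i) classical variance reduction evaluates one sample at two parameter settings, which no-cloning forbids; (ii) lower bounds for non-convex optimization restrict the algorithm to a local oracle, whereas a quantum trainer holds the sample and can probe distant parts of the landscape; and (iii) the loss of a QNN is bounded, analytic, and linear in the data state, so a hard instance cannot be designed freely.

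### Main Contributions

We determine the optimal exponents of one-shot training, in both the precision and the number of parameters.

(i) We give a trainer that makes every partial derivative at most $\delta$ using $O(c\,\delta^{-3}\log(c/\delta))$ samples (Theorem 1).

(ii) Our main result is a matching lower bound (Theorem 2). No one-shot trainer achieves $\mathrm{poly}(c)\,\delta^{-p}$ with $p<3$, and none achieves $c^{\alpha}\delta^{-3}$ with $\alpha<1$. This holds even if only the *average* absolute partial derivative must be at most $\delta$. For the Euclidean criterion $\|\nabla L\|_2\le\varepsilon$, the optimal rate in the same sense is $c^{5/2}\varepsilon^{-3}$.

(iii) We observe that $\tilde O(c^2\delta^{-2})$ samples suffice with quantum memory (Proposition 1). The third power of $1/\delta$ is therefore the cost of measuring samples one at a time.

### Related Results

Stochastic gradient methods for quantum circuits were analyzed by Sweke et al. (2020), and by Harrow and Napp (2021), who also proved black-box lower bounds. For one-shot training of non-convex losses, Heidari et al. (2023) obtained $O(c^{5/2}\varepsilon^{-4})$ samples for randomized QSGD, with a better dependence on $c$ for local circuits.

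Arjevani et al. (2023) proved $\varepsilon^{-4}$ and $\varepsilon^{-3}$ lower bounds for classical stochastic optimization, and Zhang and Li (2023) extended them to quantum queries. These are oracle bounds in dimension polynomial in $1/\varepsilon$. They do not exclude a trainer that uses $\mathrm{poly}(c)\,\varepsilon^{-2}$ samples. To our knowledge, no earlier result does.

Our algorithm combines two known ideas. One is recursive variance reduction (Fang et al. 2018) driven by second derivatives (Arjevani et al. 2020). The other is differentiation of band-limited functions by sampling (Boas 1954), which Theis (2023) used for quantum shift rules.

Our lower bound uses a hidden path, as in the study of local search (Aldous 1983; Hubáček and Yogev 2017). It hides Pauli strings from single-copy measurements, as do Chen et al. (2021). It also uses the optimal separations between quantum and randomized query complexity (Bansal and Sinha 2021; Sherstov, Storozhenko, and Wu 2021). The new ingredients are a data state that can only be read sequentially, a reduction from gradient measurement to classical communication, and a QNN whose stationary points reveal the end of the path.

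## 2 Model

### Quantum Machine Learning Model

Labeled states $(\rho_t,y_t)$ are drawn independently from an unknown distribution. A *one-shot trainer* sees each label and measures each state with a finite-outcome POVM. The POVM is arbitrary and may depend on everything observed so far. Only classical information is kept between samples. This class includes randomized QSGD, parameter-shift methods, and methods based on classical shadows.

### Quantum Neural Networks

A band-limited quantum perceptron (QP) is a unitary $\exp(i\sum_{\mathbf s}a_{\mathbf s}\sigma^{\mathbf s})$, where the $\sigma^{\mathbf s}$ are Pauli strings on a bounded number of qubits. A QNN applies a sequence of QPs to the padded input and measures a prediction $\hat y$. Some coefficients may be frozen. The other $c$ coefficients form the trainable vector $a\in\mathbb R^c$, and each belongs to a single QP. For a loss function $\ell$ with values in $[-1,1]$, the expected loss is $L(a)=\mathbb E\,\ell(y,\hat y)$.

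### Stationary Points

The trainer knows the QNN and an initial point $a^0$.

**Definition 1.** A point $a$ is *$\delta$-stationary* if $\|\nabla L(a)\|_\infty\le\delta$ and $L(a)\le L(a^0)$. It is *weakly $\delta$-stationary* if $\|\nabla L(a)\|_1\le c\delta$ and $L(a)\le L(a^0)+\delta$.

The condition on the loss prevents the trainer from discarding its initialization and returning a point on a barren plateau (McClean et al. 2018). We prove the upper bound for the strong notion and the lower bound for the weak one. The Euclidean criterion with $\varepsilon=\delta\sqrt c$ lies between the two.

## 3 Variance-Reduced Quantum Descent

### Unbiased Measurement of Gradient Increments

We first show that one sample can measure the *change* of a derivative over a short step, with noise proportional to the step. Let $J,J'$ be independent random integers with $\mathbb P(J=j)=4/(\pi^2(2j+1)^2)$, and put $t_j=(2j+1)\pi/4$. Let $u$ be uniform on $[0,1]$. Write $\hat\ell(a)$ for the loss observed when a fresh sample passes through the QNN with parameters $a$.

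**Lemma 1.** For all coordinates $i,j$ and all real $h$, the variables
$$Z_i=2(-1)^J\hat\ell(a+t_Je_i),\qquad Z_{ij}=4h(-1)^{J+J'}\hat\ell\big(a+uhe_j+t_Je_i+t_{J'}e_j\big)$$
have means $\partial_iL(a)$ and $\partial_iL(a+he_j)-\partial_iL(a)$, respectively. Moreover, $|\partial_iL|\le2$ and $|\partial_i\partial_jL|\le4$.

*Proof.* For Hermitian $A$ and a Pauli string $\sigma$, we have $\|e^{i(A+z\sigma)}\|\le e^{|\mathrm{Im}\,z|}$. Hence $\varphi(z)=L(a+ze_i)$ extends to an entire function with $|\varphi(z)|\le e^{2|\mathrm{Im}\,z|}$. Every such function satisfies the interpolation formula $\varphi'(0)=2\,\mathbb E[(-1)^J\varphi(t_J)]$ (Boas 1954, Ch. 11). This gives the first mean. Applying the formula twice gives
$$\partial_i\partial_jL(a)=4\,\mathbb E\big[(-1)^{J+J'}L(a+t_Je_i+t_{J'}e_j)\big].$$
Integrating along the step gives the second mean. The bounds follow from $|L|\le1$. ∎

**Algorithm 1.** Let $q=\lceil1/\delta\rceil$, $N_1=\lceil C\delta^{-2}\ln(c/\delta)\rceil$, and $N_2=\lceil Cq\ln(c/\delta)\rceil$, where $C$ is a large constant. Start at $a=a^0$. For $t=0,1,\dots,\lceil64/\delta^2\rceil$:

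1. If $q$ divides $t$, set each $g_i$ to the average of $N_1$ independent draws of $Z_i$.
2. If $\|g\|_\infty\le3\delta/4$, return $a$.
3. Choose $j$ maximizing $|g_j|$, and let $h=-(\delta/8)\,\mathrm{sign}(g_j)$.
4. Add to each $g_i$ the average of $N_2$ independent draws of $Z_{ij}$. Then set $a\leftarrow a+he_j$.

**Theorem 1.** For every QNN, every data distribution, and $0<\delta\le1/2$, Algorithm 1 returns a $\delta$-stationary point with probability at least $0.99$. It uses $O(c\,\delta^{-3}\log(c/\delta))$ samples.

*Proof.* Between resets, $g_i-\partial_iL(a)$ is a martingale by Lemma 1. Its squared increment bounds sum to at most $16/N_1+q\delta^2/N_2$. By Azuma's inequality and a union bound, $\|g-\nabla L(a)\|_\infty\le\delta/4$ holds throughout with probability at least $0.99$.

On this event, a returned point has $\|\nabla L\|_\infty\le\delta$. Each step lowers the loss by at least $|h|\delta/2-2h^2=\delta^2/32$. Since $|L|\le1$, the algorithm returns after at most $64/\delta^2$ steps. It uses $O(c\,\delta^{-2}(N_2+N_1/q))$ samples. ∎

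## 4 Discussion and Analysis

### 4.1 The Optimal Convergence Rate

Put $\lambda=\lceil\ln(1/\delta)\rceil$.

**Theorem 2.** For every $\gamma>0$ there are $C,\delta_0>0$ with the following property. Let $\delta\le\delta_0$ and $c\ge\lambda^C$. Then there is a QNN with $c$ trainable parameters, together with an initial point, for which the following holds. If a one-shot trainer uses $T$ samples and, on every data distribution, finds a weakly $\delta$-stationary point with probability at least $2/3$, then:

(i) $T\ge\delta^{-3}\lambda^{-C}$;

(ii) if in addition $\delta\le\exp(-\ln^Cc)$, then $T\ge c^{1-\gamma}\delta^{-3}\lambda^{-C}$.

In the hard instance, each sample consists of about $1/\delta$ boxes. Each box is locked by a key and holds a faint encoding of the next key. Decoding takes about $c/\delta^2$ samples and cannot begin until the box's own key is known. The loss has a gentle downhill path through all the keys, and low-loss stationary points occur only at its end.

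Throughout, $\delta$ is sufficiently small and constants may depend on $\gamma$. The construction depends on two integers $n_0$ and $d$, chosen in Lemma 2. With large even constants $C_1,C_2,C_3$, set
$$b=C_1\lambda,\qquad R=C_2\lambda,\qquad n=bn_0,\qquad D=C_3d^2\lceil\ln(nd)\rceil,$$
$$\omega=\frac{10^{-6}}R,\qquad \nu=\frac1{b^2\lambda d^2},\qquad \beta=\frac{bR\lambda\delta}{\omega\nu},\qquad \tau=100\sqrt R\,\beta,\qquad K=\lfloor1/\tau\rfloor .$$
Here $b$ is the key length, $\beta$ the signal strength, $\tau$ the slope of the path, and $K$ its length. We will ensure
$$n_0\ge\lambda,\qquad n^{6D}\le1/\delta,\qquad 2nR\le c.\tag{1}$$
These conditions imply $d\le D\le\lambda$, $\beta=\delta\lambda^{O(1)}$, and $K=\delta^{-1}\lambda^{-O(1)}$.

### 4.2 Hiding a Bit in a Gradient

A *query* to $w\in\{\pm1\}^{n_0}$ is a vector $m$ with $\|m\|_2\le8$. Its answer is a fresh random sign with mean $\beta\langle m,w\rangle$.

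**Definition 2.** A *gadget with delay $T_0$* consists of distributions $\mu_+,\mu_-$ on $\{\pm1\}^{n_0}$ and a multilinear polynomial $f$ of degree at most $d$, with $|f|\le1$ on $[-1,1]^{n_0}$. For some constant $\eta\le1/2$ with $d\ge1/\eta$, they must satisfy:

- **(G1)** If $w\in\mathrm{supp}\,\mu_\kappa$, $\xi\in[-1,1]^{n_0}$, and $\|\xi-w\|_1\le\eta n_0$, then $\kappa f(\xi)\ge1/2$.
- **(G2)** No procedure with $T_0$ adaptive queries distinguishes $\mu_+$ from $\mu_-$ with advantage above $1/(200b)$.

We use four known results.

**Fact A** (Bansal and Sinha 2021; Sherstov, Storozhenko, and Wu 2021; lifted by the inner-product theorem of Chattopadhyay et al. 2019). For every $\gamma>0$ and large $N$, some partial Boolean function $g$ on $\{0,1\}^N\times\{0,1\}^N$ has bounded-error quantum query complexity $O(\log N)$ and public-coin randomized communication complexity $\Omega(N^{1-\gamma})$.

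**Fact B** (Reed–Muller codes; see Yekhanin 2012). For every $\gamma>0$ and large $N$, there is a binary code of length $N'\le N^{1+\gamma}$ for $N$-bit messages with the following property. Each message bit can be recovered with probability $2/3$ from $\log^{O(1)}N$ positions, even if a constant fraction $\eta'$ of the codeword is corrupted.

**Fact C** (Beals et al. 2001). The acceptance probability of a quantum algorithm with $k$ queries is a multilinear polynomial of degree at most $2k$.

**Fact D** (Barak et al. 2013). Fix an input distribution. Suppose the transcript of a $T$-bit two-party protocol, including its public coins, has mutual information $I$ with the pair of inputs. Then the protocol can be simulated to statistical error $\zeta$ with $(I+1)\,\mathrm{poly}(\log T,1/\zeta)$ bits of communication.

**Lemma 2.** Under the hypotheses of Theorem 2, there is a gadget satisfying (1) with $\delta^{-2}\lambda^{-O(1)}\le T_0\le\delta^{-4}$. Under the additional hypothesis of part (ii), there is one with $c^{1-\gamma}\delta^{-2}\lambda^{-O(1)}\le T_0\le\delta^{-4}$.

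*Proof.* For the first claim, take $n_0=\lambda$, $d=2$, and $\eta=1/2$. Let $\mu_\pm$ be the point masses at $\pm(1,\dots,1)$, and let $f$ be the average of the coordinates. Each query contributes relative entropy $O(\beta^2n_0)$. Pinsker's inequality gives (G2) with $T_0=\Theta(1/(\beta^2n_0b^2))$. Condition (1) holds because $n=O(\lambda^2)$ and $D=O(\ln\lambda)$.

For the second claim, it suffices to obtain the exponent $1-4\gamma$ for small $\gamma$. Put $N=\lfloor(c/(4bR))^{1/(1+\gamma)}\rfloor$ and take $g$ from Fact A, with values $\pm1$. Encode each of its two inputs by Fact B, and concatenate the codewords into $w\in\{\pm1\}^{n_0}$, where $n_0=2N'$.

*The polynomial.* In the quantum algorithm for $g$, answer each query by the majority of $O(\log N)$ runs of the local decoder, with coins drawn in advance. With high probability these coins decode all $2N$ bits correctly. We obtain an algorithm with $\log^{O(1)}N$ queries that outputs the value of $g$ with probability $0.95$ on every string within Hamming distance $\eta'N'$ of a valid $w$.

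Let $f$ be its expected output. By Fact C we may take $d=\log^{O(1)}N$. Put $\eta=\eta'/20$. If $\|\xi-w\|_1\le\eta n_0$, independent rounding of $\xi$ lands within distance $\eta'N'$ of $w$ with probability at least $0.95$. This proves (G1). Condition (1) follows from the choice of $N$ and from $c\ge\lambda^C$ and $\lambda\ge\ln^Cc$.

*The distributions.* Let $\zeta=1/(1000b)$. For some $H=\Omega(\zeta^2N^{1-\gamma})$, there are distributions on $g^{-1}(1)$ and $g^{-1}(-1)$ that no $H$-bit protocol distinguishes with advantage $\zeta$. Otherwise, the minimax theorem would give a protocol with acceptance gap $\zeta$ between all positive and all negative inputs. Repeating it $O(\zeta^{-2})$ times would contradict Fact A. Let $\mu_\pm$ be the encodings of these distributions.

*From queries to communication.* Two players, each holding half of $w$, can answer a query $m$ with one bit. A public coin selects a player, who sends a sign of mean $2\beta\langle m',w\rangle$, where $m'$ is the restriction of $m$ to that player's half. Thus the $t$-th sign $X_t$ has mean $\langle u_t,v\rangle$, where $u_t$ is public, $\|u_t\|_2\le1$, and $v=16\beta w$. Put $r=\|v\|_2=16\beta\sqrt{n_0}\le1/2$.

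An observer can run online gradient descent (Zinkevich 2003). Let $v_1=0$, and let $v_{t+1}$ be the projection of $v_t+h(X_t-\langle u_t,v_t\rangle)u_t$ onto the ball of radius $r$. Then
$$\mathbb E\|v_{t+1}-v\|_2^2\le\mathbb E\|v_t-v\|_2^2-2h\,\mathbb E\langle u_t,v-v_t\rangle^2+4h^2 .$$
Taking $h=r/(2\sqrt{T_0})$ gives $\sum_t\mathbb E\langle u_t,v-v_t\rangle^2\le2r\sqrt{T_0}$.

The relative entropy between signs with means $p,p'\in[-1/2,1/2]$ is at most $\frac43(p-p')^2$. By the chain rule, the transcript carries at most $3r\sqrt{T_0}$ nats of information about the inputs.

Apply Fact D under $(\mu_++\mu_-)/2$. The compressed protocol, including an output bit, uses at most $H$ bits for some
$$T_0=\frac{N^{2-2\gamma}}{\beta^2n_0\,\lambda^{O(1)}}\ge c^{1-4\gamma}\delta^{-2}\lambda^{-O(1)}.$$
The original procedure therefore has advantage at most $5\zeta$, which is (G2). ∎

### 4.3 Dataset

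Assign to each $u\in\{\pm1\}^b$ a distinct non-identity Pauli string $P_u$ on $b/2+1$ qubits. Let $\Gamma_0,\dots,\Gamma_n$ be pairwise anticommuting Pauli strings on further qubits. These two systems form one *box*, of dimension $\Delta$.

Let $\kappa_0=(1,\dots,1)$. Draw independent secrets $s_k=(\kappa_{k+1},w_k)$ for $0\le k\le K$ as follows. The *key* $\kappa_{k+1}$ is uniform in $\{\pm1\}^b$. The *payload* $w_k\in\{\pm1\}^n$ consists of $b$ independently drawn blocks, with block $i$ drawn from $\mu_{\kappa_{k+1,i}}$. Every sample is the state
$$\rho=\bigotimes_{k=0}^K\rho_k,\qquad \rho_k=\frac1\Delta\Big(I+P_{\kappa_k}\otimes\Big(\frac I2+\beta\sum_{j=1}^nw_{k,j}\Gamma_j\Big)\Big).$$
Each $\rho_k$ is positive because $\|\sum_jw_{k,j}\Gamma_j\|=\sqrt n$. We fix the label at $y=-1$ and use $\ell(y,\hat y)=-y\hat y$, a rescaled 0-1 loss. Thus $L$ is the mean of the network's $\pm1$ output.

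**Lemma 3.** A one-shot procedure with $T\le KT_0/4$ samples guesses $\kappa_K$ with probability at most $1/20$.

*Proof.* Let $\rho^{[k]}$ be $\rho$ with all boxes after box $k$ replaced by maximally mixed states.

*One measurement tests few keys.* Fix a POVM $\mathcal M$, an index $k\ge1$, and $s_0,\dots,s_{k-2}$. For a candidate value $u$ of $\kappa_k$, consider the total variation distance between the outcome laws $\mathcal M(\rho^{[k]})$ and $\mathcal M(\rho^{[k-1]})$. Let $A(u)$ be its maximum over all payloads $w_{k-1},w_k$.

For any state $\psi$ on a box and any $Q\in\{I,\Gamma_1,\dots,\Gamma_n\}$, the operator $\mathrm{tr}_2(\psi(I\otimes Q))$ has trace norm at most one. Parseval's identity gives $\sum_u|\mathrm{tr}\,\psi(P_u\otimes Q)|^2\le2^{b/2+1}$. By Cauchy–Schwarz, every POVM $\{E_o\}$ on a box satisfies
$$\sum_u\sum_o|\mathrm{tr}\,E_o(P_u\otimes Q)|/\Delta\le2\cdot2^{3b/4}.$$

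The state $\rho_{k-1}$ is a linear combination of the $n+1$ states with payloads $0,e_1,\dots,e_n$, with coefficients of magnitude at most $n+1$. Each of these states, together with the other boxes, induces a POVM on box $k$. Hence $\sum_uA(u)\le2(n+1)^32^{3b/4}$. For large $C_1$, the list
$$\mathcal L_k(\mathcal M)=\{u:A(u)>\delta^8\}$$
therefore contains at most a $\delta^8$ fraction of all keys. It depends only on $\mathcal M$ and $s_0,\dots,s_{k-2}$.

*A gated experiment.* Maintain a level $k$, initially $0$. When the procedure announces $\mathcal M$, increase $k$ as long as $k<K$ and $\kappa_{k+1}\in\mathcal L_{k+1}(\mathcal M)$. Then draw the outcome from $\mathcal M(\rho^{[k]})$.

Call a run *bad* if, at some step, $\kappa_j\in\mathcal L_j(\mathcal M)$ for some $j\ge k+2$. While the level is at most $j-2$, the run depends on the secrets only through $s_0,\dots,s_{j-2}$. These are independent of $\kappa_j$. A bad run thus has probability at most $TK\delta^8\le\delta^2$.

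At every step that is not bad, $\mathcal M(\rho^{[k]})$ is within $K\delta^8$ of $\mathcal M(\rho)$. So the gated and real experiments can be coupled to agree except with probability $2\delta^2$. By the same independence, the gated experiment ends at level at most $K-2$ with a correct guess with probability at most $2^{-b}$.

*Each level is slow.* Condition on $s_0,\dots,s_{k-1}$ and on the run until level $k$ is reached. The secret $s_k$ still has its prior distribution. At this level, let $\{E_o\}$ be the POVM induced on box $k$. The outcome law is
$$p_0(o)\big(1+\beta\langle m(o),w_k\rangle\big),\qquad m_j(o)=\frac{\mathrm{tr}\,E_o(P_{\kappa_k}\otimes\Gamma_j)}{\mathrm{tr}\,E_o(I+P_{\kappa_k}\otimes I/2)},$$
where $p_0$ is the law for payload zero. We have $\mathbb E_{p_0}m=0$, and anticommutation gives $\|m(o)\|_2\le2$.

To sample this law, draw $o,o'$ independently from $p_0$, and draw a sign of mean $2\beta\langle m(o),w_k\rangle$. Output $o$ if the sign is positive and $o'$ otherwise. If all blocks of $w_k$ except block $i$ are known, this sign costs one query: a fair coin chooses between the query $4m^{(i)}(o)$ and a sign of known mean.

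Suppose the level is held at $k$ for $T_0$ steps. By (G2) and a hybrid argument over the $b$ blocks, the transcript laws for any two values of $\kappa_{k+1}$ are within $1/200$. Hence $\kappa_{k+1}$ appears in one of the first $T_0$ lists with probability at most $1/200+T_0\delta^8\le1/100$.

It follows that the expected number of levels left after fewer than $T_0$ samples is at most $K/100$. Reaching level $K-1$ with $KT_0/4$ samples requires at least $K/2$ such levels, which has probability at most $1/50$. The total guessing probability is at most $1/50+2\delta^2+2^{-b}\le1/20$. ∎

### 4.4 QNN Setup

The network is described by *groups* of $R$ angles, written $\theta_{g,1},\dots,\theta_{g,R}$. There are $n$ *probe groups*, which respond to the payload. There are also at most $3b$ *control groups*: two registers of $b$ groups each, and a clock of $J_0+1$ groups, where $J_0=\lceil\log_2K\rceil$.

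Each angle is twice the sum of the coefficients of a run of consecutive one-qubit QPs $e^{iaZ}$. A probe angle uses $\lfloor c/(2nR)\rfloor$ coefficients and a control angle uses $\lfloor c/(6bR)\rfloor$. Leftover coefficients act on an idle qubit.

**Readings.** From one qubit rotated by $\theta$, a covariant phase measurement yields an angle $\phi$ with density $(1+\cos(\phi-\theta))/2\pi$. The *reading* of a control group is the argument of the sum of its $R$ values $e^{i\phi}$. Let $z$ be the vector of all readings. Shifting every angle of a group by $s$ shifts the law of its reading by $s$.

**The clock.** Clock readings $z_0,\dots,z_{J_0}$ are *valid with time* $t\in\mathbb R/(2^{J_0+1}\pi\mathbb Z)$ if, modulo $2\pi$, we have $z_0=t$ and $|z_i-2^{-i}t|<1/2$ for all $i$.

If two times differ by $2\pi$ times an odd multiple of $2^j$, with $j<J_0$, their $(j+1)$-st coordinates differ by $\pi$. So the time is unique. For the same reason, two valid clock readings within $0.1$ in every coordinate have times within $0.1$. Translating the clock readings by $s(2^{-i})_i$ preserves validity and adds $s$ to the time.

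**Acceptance.** Write $k=\lfloor t\rfloor$. Set $\chi(z)=1$ if all of the following hold, and $\chi(z)=0$ otherwise:

1. The clock is valid with $t\in[0,K)$, and all register readings lie in $(-2,2)$.
2. The signs of the readings of register $k\bmod2$ spell $\kappa_k$.
3. If $t-k\ge1/2$, the signs of the readings of the other register spell $\kappa_{k+1}$.

Denote the readings of that other register by $B_1,\dots,B_b$.

**The loss.** For the probe groups put $x_j=\theta_{j,1}$ and $\xi_j=n\sin x_j$, and split $\xi$ into blocks $\xi^{(1)},\dots,\xi^{(b)}$. Define
$$W_1=-\sum_jw_{k,j}\sin x_j\prod_{i>j}\cos x_i,\qquad W_2=\frac1{nD}\sum_j\prod_{r=1}^D(n\sin\theta_{j,r}),\qquad W_3=-\nu\sum_{i=1}^bf(\xi^{(i)})B_i,$$
$$G=-1-\tau t+\beta(W_1+W_2+W_3),\qquad F=\mathbb E_z[\chi G].$$
The terms $W_1$ and $W_2$ draw $\xi$ toward the payload. The term $W_3$ then draws the other register toward the next key.

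Two penalties confine the angles. The first keeps each group aligned:
$$\mathcal S=\frac1{R-1}\sum_{r=2}^R\Big(1-\prod_g\cos^2\frac{\theta_{g,r}-\theta_{g,1}}2\Big).$$
For the second, draw for each probe angle $\theta$ an independent bit with mean $\sin^2(\theta/2)$. Let $\mathcal P$ be the probability that some probe group has more than $R/20$ ones. Finally, set
$$L=\tfrac13\mathcal S+\tfrac13\mathcal P+\omega F.\tag{2}$$

At the initial point, all probe angles are $0$, all register angles are $1$, and all angles of clock group $i$ are $2^{-i}/4$.

**Lemma 4.** There is a QNN, independent of the secrets, whose loss on $\rho$ is (2). Whenever $\chi=1$, we have $\beta\sum_i|W_i|\le1/2$, and hence $-3\le G<0$.

*Proof.* Frozen two-qubit QPs implement any fixed unitary. With ancillas and deferred measurement, they also implement coin tosses, measurements, and classical control. By conjugation, the gates of an angle can be made to implement any chosen Pauli rotation, or to act on an idle qubit. It therefore suffices to describe an experiment that uses each angle at most once and has a result in $[-1,1]$. Randomized rounding turns that result into a sign with the same mean.

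The penalties $\mathcal S$ and $\mathcal P$ are probabilities of events on independently rotated qubits.

For $F$, place the control gates first and obtain $z$. Condition 1 is checked directly. Measuring $P_u\otimes I$ on box $k$ has mean $\frac12\mathbf 1\{u=\kappa_k\}$. Multiplying the outcomes from the one or two relevant boxes and rescaling gives an unbiased estimate of $\chi$, bounded by $4$. Thus $\chi(-1-\tau t)$ has an unbiased estimate bounded by $8$.

Expanded in the sines of the probe angles, $W_2$ and $W_3$ are multilinear. The absolute values of their coefficients sum to at most $n^D+n^{2d}\le1/(4\beta)$. Each sine is the mean of a one-qubit measurement. Sampling a monomial therefore gives an estimate of $\chi\beta(W_2+W_3)$ bounded by $4$.

For $W_1$, apply to box $k$ the rotations generated by $i\Gamma_0\Gamma_j$ through angles $x_j$, in the order $j=1,\dots,n$. With the appropriate orientation, they transform the observable $\Gamma_0$ into
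$$\Gamma_0\prod_i\cos x_i+\sum_j\Gamma_j\sin x_j\prod_{i>j}\cos x_i .$$
Measuring $-P_u\otimes\Gamma_0$ then has mean $\beta W_1\mathbf 1\{u=\kappa_k\}$. Testing box $k+1$ when required gives an estimate of $\chi\beta W_1$ bounded by $2$.

A random choice among these experiments realizes (2), since $2/3+14\omega\le1$. The last claim follows from the coefficient bound and $|W_1|\le n\le1/(4\beta)$. ∎

### 4.5 Location of the Stationary Points

Fix the secrets and a weakly $\delta$-stationary point. We first record the consequences of low loss.

Suppose all angles in each control group lie within $0.01$ of its first angle. For large $C_2$, Hoeffding's inequality shows that all readings then lie within $0.02$ of these first angles, except with probability $\delta^{10}$. In particular, $L(a^0)\le-0.9\omega$.

At our point $L\le-0.8\omega$, so
$$\bar\chi:=\mathbb E\chi\ge1/4,\qquad \mathcal S\le7\omega,\qquad \mathcal P\le7\omega .$$
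Each product in $\mathcal S$ is therefore at least $1-7\cdot10^{-6}$. We may choose representatives with $\theta_{g,1}\in[-\pi,\pi]$ and $|\theta_{g,r}-\theta_{g,1}|\le0.01$. The bound on $\mathcal P$ then forces $|x_j|\le1$ for all $j$.

Let $\mathcal N$ be the set of reading vectors within $0.05$ of the first angles. We have $\mathbb P(z\notin\mathcal N)\le\delta^{10}$.

Put $M=\max(1,\|\xi\|_\infty)$. Restricting $f$ to lines through the origin, and using the extremal growth of the Chebyshev polynomial, gives
$$|f|\le\cosh(d\,\mathrm{arcosh}\,M)\le M^{d^2}\quad\text{on }[-M,M]^{n_0}.\tag{3}$$

**Lemma 5.** We have $M^{d^2}\le1.01$. Moreover, if all accepted $z\in\mathcal N$ have the same value $k=\lfloor t\rfloor$, then $\kappa_{k+1,i}f(\xi^{(i)})\ge0.48$ for every $i$.

*Proof.* Fix $w\in\{\pm1\}^n$ and let $p=\mathbb P(w_{\lfloor t\rfloor}\ne w\mid\chi=1)$. Since $D$ is even, $1+s+\dots+s^{D-2}\ge(1+s^{D-2})/2$ for all real $s$. Hence
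$$S:=\frac1n\sum_j(\xi_j-w_j)(\xi_j^{D-1}-w_j)\ \ge\ \frac1{2n}\sum_j(\xi_j-w_j)^2(1+\xi_j^{D-2}).\tag{4}$$

Write $e_{j,r}=\theta_{j,r}-x_j$ for the offsets in the probe groups. We differentiate along the direction $\dot\xi=w-\xi$, $\dot e=-e$, with the control angles fixed. Then $|\dot x_j|\le4M/n\le4$. Spreading the motion of each angle evenly over its coefficients, weak stationarity gives
$$\dot L\ge-8R\delta M-2nR\delta\|e\|_2 .\tag{5}$$

We now bound each term of $\dot L$ from above.

- Since $s\tan(s/2)\ge s^2/2$ for $|s|\le0.01$, we have $\dot{\mathcal S}\le-\|e\|_2^2/(3R)$.
- In a probe group with $|x_j|\ge0.05$, every angle moves toward zero, which cannot increase $\mathcal P$. In any other probe group, each bit has mean below $0.001$, so a given bit is pivotal with probability $e^{-\Omega(R)}$. Thus $\dot{\mathcal P}\le\delta^2$.
- Each cosine product in $W_1$ is within $M^2/n$ of one, and its derivative is at most $4M^2/n$ in magnitude. So $\dot W_1$ is within $6M^3/n$ of $-\frac1n\sum_jw_{\lfloor t\rfloor,j}(w_j-\xi_j)$.
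- Comparing each factor with its value at $e=0$ shows that $\dot W_2$ is within $n^{2D}\|e\|_2$ of $\frac1n\sum_j\xi_j^{D-1}(w_j-\xi_j)$.
- Markov's polynomial inequality on the segment from $\xi$ to $w$, together with (3), gives $|\dot W_3|\le4b\nu d^2M^{d^2}$.

Consequently,
$$\dot L\le-\frac{\|e\|_2^2}{9R}+\delta^2+\omega\beta\bar\chi\Big(-S+4Mp+\frac{10}{b\lambda}M^{d^2}+n^{2D}\|e\|_2\Big).$$
Combine this with (5). The terms involving $e$ contribute at most $\frac{9R}4(2nR\delta+\beta n^{2D})^2\le\delta$, by (1). Dividing by $\omega\beta\bar\chi$ gives
$$S\le4Mp+\frac{11}{b\lambda}M^{d^2}.\tag{6}$$

Suppose $M^{d^2}>1.01$. Then $M-1\ge1/(101d^2)$. For large $C_3$, (4) gives $S\ge(M-1)^2M^{D-2}/(2n)\ge100M^{d^2}$, which contradicts (6). This proves the first claim.

For the second claim, take $w=w_k$, so that $p\le4\delta^{10}$. Then $S\le12/(b\lambda)$, and (4) yields $\|\xi^{(i)}-w^{(i)}\|_1\le n_0\sqrt{24/\lambda}$. Also $M-1\le0.01/d^2\le\eta/2$. Thus (G1) applies to $\xi^{(i)}/M$. Finally, Markov's polynomial inequality and (3) give $|f(\xi^{(i)})-f(\xi^{(i)}/M)|\le0.011$. ∎

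Next, let $v$ be indexed by the control groups, with $\|v\|_\infty\le1$ and $\|v\|_2\le2$. Write $\partial_v$ for the derivative when all angles of group $g$ move at rate $v_g$. Both penalties are unchanged by this motion. Weak stationarity therefore gives
$$|\partial_vF|\le6bR\delta/\omega=6\nu\beta/\lambda.\tag{7}$$

**Lemma 6.** Let $\Phi$ be a measurable function of the readings with $|\Phi|\le3$.

(a) $|\partial_v\mathbb E\Phi|\le2\sqrt{R\,\mathbb E\Phi^2}$.

(b) Let $0\le\alpha\le1$. If $\Phi(z+sv)\le\Phi(z)-s\alpha\chi(z)$ for all $z\in\mathcal N$ and $0<s<0.005$, then $\partial_v\mathbb E\Phi\le-\alpha/4+\delta^2$.

*Proof.* The density $(1+\cos(\phi-\theta))/2\pi$ has Fisher information one. So the score in direction $v$ has variance $R\|v\|_2^2$, and (a) follows from Cauchy–Schwarz.

For (b), take a cutoff $\psi$ with values in $[0,1]$ that is $40$-Lipschitz in the maximum norm. Let it equal one within $0.025$ of the first angles and vanish outside $\mathcal N$. By (a), the derivative of $\mathbb E[(1-\psi)\Phi]$ is at most $6\sqrt R\,\delta^5$.

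By covariance of the readings, the increment of $\mathbb E[\psi\Phi]$ is the expectation of
$$\psi(z)\big(\Phi(z+sv)-\Phi(z)\big)+\big(\psi(z+sv)-\psi(z)\big)\Phi(z+sv).$$
This expectation is at most $-s\alpha(\bar\chi-\delta^{10})+120s\delta^{10}$. Divide by $s$ and let $s\to0$. ∎

**Lemma 7.** At a weakly $\delta$-stationary point, the signs of the readings of register $K\bmod2$ equal $\kappa_K$ with probability at least $1/5$.

*Proof.* Since $\bar\chi\ge1/4$, some reading in $\mathcal N$ is accepted. Let $t_0$ be its time. All readings in $\mathcal N$ with a valid clock have times within $0.1$ of $t_0$. If $t_0\ge K-0.2$, the claim follows from acceptance condition 3.

Suppose instead that $t_0<K-0.2$. Let $v=(2^{-i})_i$ be the direction that advances the clock. We first show that
$$\chi(z+sv)\ge\chi(z)\qquad\text{for }z\in\mathcal N,\ 0<s<0.005.\tag{8}$$
Crossing an integer time below $K$ only removes a requirement from the acceptance conditions. So (8) could fail only when the time crosses some $k+\frac12$, which requires $|t_0-k-\frac12|\le0.2$. In this case all accepted readings in $\mathcal N$ have $\lfloor t\rfloor=k$, and the second part of Lemma 5 applies.

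Let $\vartheta_i$ be the first angle of the group with reading $B_i$. Suppose $\kappa_{k+1,i}\vartheta_i\le0.1$, and move this group in the direction $\kappa_{k+1,i}$. An accepted reading in $\mathcal N$ remains accepted, because $B_i$ stays in $(-2,2)$ and its sign can only become correct. By Lemma 5, $G$ decreases at rate at least $0.48\nu\beta$. Since $\chi G\le0$ everywhere, Lemma 6(b) applies to $\Phi=\chi G$. It gives a derivative of at most $-0.12\nu\beta+\delta^2$, contradicting (7).

Hence $\kappa_{k+1,i}\vartheta_i>0.1$ for all $i$. Every accepted reading in $\mathcal N$ therefore already spells $\kappa_{k+1}$ in the other register. This proves (8).

By (8), Lemma 6(b) applies to $\chi(-1-\tau t+\beta W_2)$ with $\alpha=\tau$. By Lemma 5 and (3), the remaining part $\chi\beta(W_1+W_3)$ of $\chi G$ is at most $2\beta$ in magnitude. Applying Lemma 6(a) to it, we obtain
$$\partial_vF\le-\tau/4+\delta^2+4\sqrt R\,\beta\le-\beta .$$
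This again contradicts (7). ∎

*Proof of Theorem 2.* Take the appropriate gadget from Lemma 2 and the QNN from Lemma 4. Run the trainer on $\rho$ with random secrets. From its output, classically simulate the readings of register $K\bmod2$. By Lemma 7, their signs equal $\kappa_K$ with probability at least $\frac23\cdot\frac15>\frac1{20}$.

Lemma 3 now forces $T>KT_0/4$. Both bounds follow from $K=\delta^{-1}\lambda^{-O(1)}$ and the values of $T_0$ in Lemma 2. ∎

**Corollary 1.** Suppose one-shot trainers find weakly $\delta$-stationary points of all QNNs with $c^\alpha\delta^{-p}\,\mathrm{polylog}(c/\delta)$ samples, for fixed $\alpha$ and $p$. Then $p\ge3$, and $p=3$ implies $\alpha\ge1$. Algorithm 1 attains $(\alpha,p)=(1,3)$.

*Proof.* Apply Theorem 2(i) with $c=\lceil\lambda^C\rceil$ and $\delta\to0$. Then, for each $\gamma>0$, apply Theorem 2(ii) with $\delta=\exp(-\ln^Cc)$ and $c\to\infty$. ∎

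### 4.6 The Power of Quantum Memory

Grewal et al. (2026), and independently Jeronimo, Huang, and Liu (2026), proved a dimension-free bound for shadow tomography. A joint measurement of $O(\epsilon^{-2}\log^2m)$ copies estimates any $m$ observables of norm at most one to accuracy $\epsilon$, with probability $0.99$. This has the following consequence for training.

**Proposition 1.** With joint measurements, $O(c^2\delta^{-2}\log^2(c/\delta))$ samples suffice to find a $\delta$-stationary point of any QNN.

*Proof.* Algorithm 1 visits only points of a grid of size $(O(\delta^{-2}))^c$. By Lemma 1, each partial derivative at each grid point is the mean of an observable of norm at most two on the labeled sample. Estimate all of them to accuracy $\delta/4$ by shadow tomography. Then run the same descent classically, using these estimates for $g$. ∎

## Concluding Remarks

We have shown that one-shot training of non-convex QNNs has a cubic sample cost in the inverse precision. Forward passes alone attain this cost, and no strategy that measures one sample at a time improves the exponent. Joint measurements reduce it to two.

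The lower bound has two limitations. First, the hard networks contain many frozen QPs, which $c$ does not count. Second, the factor $c^{1-\gamma}$ is proved only when $\delta$ is quasi-polynomially small in $c$. For larger $\delta$, our bounds place the complexity between $\delta^{-3}$ and $c\,\delta^{-3}$ up to logarithms, and the exact dependence on $c$ remains open.
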